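# Sharp Transfer Principles for Metric Space-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Liu, Lassas, de Hoop and Dokmanić proved that continuous maps between Polish metric spaces can be approximated on compact sets by Euclidean models that output discrete probability measures. We determine the cost of this approximation. For every compact source, every metric target and every modulus of continuity, we bound the size of the required ReLU network by covering numbers, with absolute constants. No doubling, barycentric or combinatorial hypothesis is needed, and every atom of the output lies close to the true value. For every connected source and every compact geodesic target, the bound is optimal: up to absolute constants in size and accuracy, the minimal size is the square root of the metric entropy of the function class plus the covering number of the target. The lower bound holds for arbitrary feature maps. We also determine how many Dirac masses are needed, and obtain the optimal rate for prescribed finite-dimensional features.

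**Keywords:** Approximation Theory, Metric Spaces, Metric Entropy, ReLU Networks, Covering Dimension.

## 1 Introduction

A universal approximation theorem says that a class of models is dense. A complexity theorem says how large a model must be to reach a given accuracy. For neural networks on a cube, both are available. Density goes back to [2, 3]. Yarotsky [4] showed that the size of a ReLU network needed to approximate $\alpha$-Hölder functions on $[0,1]^p$ to accuracy $\varepsilon$ is of order $\varepsilon^{-p/(2\alpha)}$. This is the square root of the metric entropy of the class.

A network cannot take values directly in a general metric space $\mathcal Y$. Kratsios, Liu, Lassas, de Hoop and Dokmanić [1] therefore use *randomized approximators*

$$\hat T(x)=\sum_{j=1}^m\big[P_{\Delta_m}\big(\hat f(E(x))\big)\big]_j\,\mu_j. \tag{1.1}$$

Here $\hat f$ is a Euclidean model, $P_{\Delta_m}$ is the Euclidean projection onto the probability simplex, and the $\mu_j$ are probability measures on $\mathcal Y$. Their encoder $E$ is a finite-rank linear image of a feature map into a Banach space with the bounded approximation property (BAP).

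Their main theorem [1, Theorem 3.3] states that every continuous $f:K\to\mathcal Y$ on a compact set is a uniform limit of such maps in the 1-Wasserstein distance. Their parameter estimates require the source or its feature image to be doubling, and come with no lower bounds. We strengthen this theorem in three steps. Write $\mathsf N(\cdot,r)$ for covering numbers and $\dim$ for covering dimension.

**Result 1** (Theorem 3.2, informal statement). *The BAP can be dropped, and every atom of $\hat T(x)$ can be placed within $\varepsilon$ of $f(x)$. It suffices to use $\mathsf N(f(K),\varepsilon)$ Dirac masses in total, and $1+\min\{\dim K,\dim f(K)\}$ at any one input. For continuous models, the first number is optimal for every $f$, and the second is optimal as $\varepsilon\to0$ for injective $f$.*

Our main result gives a rate in the full generality in which [1] gives density.

**Result 2** (Theorem 3.4, informal statement). *Let $K$ be any compact metric space and $\mathcal Y$ any metric space, and let $f:K\to\mathcal Y$ have modulus of continuity $\omega$. Put $N=\mathsf N(K,\omega^{-1}(\varepsilon))$ and $M=\max\{2,\mathsf N(f(K),\varepsilon)\}$. Using distances to finite sets as features, accuracy $C\varepsilon$ is reached by a ReLU network of size*

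$$C\big(\sqrt{N\log M}+M\big),$$

*with at most $1+\dim K$ atoms per input. The constant $C$ is absolute. If $K$ is connected, $\log M$ can be replaced by the logarithm of a local covering number of $f(K)$.*

**Result 3** (Theorem 3.5, informal statement). *Let $K$ be compact and connected, and let $\mathcal Y$ be compact and geodesic. Let $\mathcal H$ be the class of maps $K\to\mathcal Y$ with modulus $\omega$. Let $\mathsf S(\varepsilon)$ be the least network size that approximates all of $\mathcal H$ to accuracy $\varepsilon$, for the best choice of $E$ and the $\mu_j$. Then, with absolute constants,*

$$c\,\Phi(C\varepsilon)\le \mathsf S(\varepsilon)\le C\,\Phi(c\varepsilon),\qquad \Phi(\varepsilon)=\sqrt{\log\mathsf N(\mathcal H,\varepsilon)}+\mathsf N(\mathcal Y,\varepsilon).$$

The difficulty lies in making the constants independent of the spaces. A network can store a table of $n$ bits at cost $\sqrt n$. Being continuous, however, it cannot jump between cells of $K$, so it must consult several tables in parallel. Their number grows with the dimension, and splitting one table into $s$ equal parts costs a factor $\sqrt s$.

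Our main new tool, Lemma 5.5, removes this loss on every compact space. It decomposes an arbitrary graph so that the regions which need many tables have few entries. It also arranges the entries along short walks, so that mostly increments of $f$ have to be stored.

**Earlier work.** Sharp rates on cubes are proved in [4, 5, 6]. The closest result for irregular sources is due to Nagler and Langer [7]. For real-valued functions on a $p$-dimensional subset of a fixed Euclidean space, it gives networks with $O(\varepsilon^{-p/(2\alpha)}\sqrt{\log(1/\varepsilon)})$ parameters, with constants depending on the ambient dimension. They also treat higher smoothness and bounded weights, which we do not. On metric sources, Hong, Ghoukasian and Kratsios [8] approximate real-valued functions with a number of parameters proportional to the size of a net.

For metric targets, the earlier quantitative theory is in [1, 9], and further density theorems are in [10]. Oliveira and Pestov [11] observed that no approximation property is needed for density when the target is linear. Liu and Shen [12] prove matching bounds at fixed depth for operators with fixed finite-dimensional factors. Exponential lower bounds for operators are known for linear encoders [13] and for models measured in bits [14]. We know of no earlier two-sided estimate for general metric sources and targets.

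Our proofs use several known ideas: bit extraction [4, 15, 16], the coding of increments of Kolmogorov and Tikhomirov [17], region growing [18, 19], retrieval by hashing [20], and the counting of sign patterns [21]. Result 1 is the classical nerve argument of dimension theory [22], adapted to (1.1).

**Limitations.** As in [1], the encoder is not charged to the size of the model. Theorem 3.7 treats the case where it is prescribed in advance. Our networks have skip connections and large weights, which depend discontinuously on $f$. The absolute constants are very large. For general disconnected $K$, a factor of at most $\sqrt{\log M}$ remains between our upper and lower bounds.

**Outline.** Section 2 fixes definitions and Section 3 states the results. Section 4 applies them to manifolds, rough differential equations and operators. Section 5 contains the proofs.

## 2 Definitions and Background

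Logarithms are to base 2. We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\operatorname{clip}(t)=\min\{t_+,1\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We fix

$$R=6^8,\qquad A=20R^2.$$

### 2.1 Coverings and Moduli

Throughout, $\mathcal X$ is a separable metric space, $K\subseteq\mathcal X$ is non-empty and compact, and $\mathcal Y$ is a metric space. Balls $B(x,r)$ are open. The number $\mathsf N(S,r)$ is the least number of balls of radius $r$ in the ambient space that cover $S$.

A set is *$r$-separated* if its mutual distances are at least $r$. A maximal $r$-separated subset of $S$ has at least $\mathsf N(S,r)$ points. A $2r$-separated subset has at most that many.

A *modulus* is an increasing subadditive homeomorphism $\omega$ of $[0,\infty)$. For $Z\subseteq\mathcal Y$, let $\mathcal H_\omega(K,Z)$ be the set of maps $f:K\to Z$ with

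$$d_{\mathcal Y}(f(x),f(x'))\le\omega(d_{\mathcal X}(x,x')),$$

equipped with the uniform metric. Every continuous map on $K$ has a modulus: add $t$ to the least concave majorant of its usual modulus of continuity.

The *multiplicity* of a cover is the largest number of its members with a common point. We use two standard facts [22, §1.6].

- **(D1)** Every finite open cover $(U_j)$ of $K$ can be shrunk to an open cover $(U_j')$, with $U_j'\subseteq U_j$, of multiplicity at most $1+\dim K$.
- **(D2)** If $K$ has finite open covers of multiplicity at most $s$ and arbitrarily small mesh, then $\dim K\le s-1$.

### 2.2 Randomized Approximation

Let $\mathcal P_1(\mathcal Y)$ be the probability measures with finite first moment. We have

$$\mathcal W_1(\nu,\delta_y)=\int d_{\mathcal Y}(\cdot,y)\,d\nu.$$

For finitely supported $\nu$, the distance $\mathcal W_\infty(\nu,\delta_y)$ is the largest distance from $y$ to an atom of $\nu$. It dominates $\mathcal W_1(\nu,\delta_y)$. The *$\mathcal W_p$-error* of $\hat T$ is $\sup_{x\in K}\mathcal W_p(\hat T(x),\delta_{f(x)})$.

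The projection in (1.1) is given by $[P_{\Delta_m}(u)]_j=(u_j-\tau)_+$, where $\tau$ is the unique number for which these entries sum to one [23]. If $\max_ju_j\ge1$, then $\tau\ge0$. Hence

$$\max_ju_j\ge1\ \text{ and }\ u_k\le0\quad\Longrightarrow\quad[P_{\Delta_m}(u)]_k=0. \tag{2.1}$$

### 2.3 Networks and Feature Maps

A *ReLU network* is a finite directed acyclic graph. Each non-input node computes an affine function of its predecessors, optionally followed by $t\mapsto t_+$. The outputs are distinct nodes, and the *size* is the total number of nodes and edges. Absolute values, $\operatorname{clip}$, and the maximum and minimum of two numbers have networks of constant size.

Fix a countable dense set $\mathcal X_0\subseteq\mathcal X$ and a point $x_0$. List the non-empty finite subsets of $\mathcal X_0$ as $X_1,X_2,\dots$. Then

$$\varphi_0(x)=\big(2^{-i}(d_{\mathcal X}(x,X_i)-d_{\mathcal X}(x_0,X_i))\big)_{i\ge1}$$

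is an injective 1-Lipschitz feature map into $\ell^2$, of the type used by Fréchet and Bourgain [24]. A *distance encoder* is a map $E:\mathcal X\to\mathbb R^d$ whose coordinates are among the functions $d_{\mathcal X}(\cdot,X_i)$. Up to an affine change in each coordinate, it is a coordinate projection of $\varphi_0$.

## 3 Main Results

### 3.1 General Case: The Number of Dirac Masses

**Setting 3.1** (Qualitative Setting).

1. $f:K\to\mathcal Y$ is continuous.
2. $\varphi:K\to F$ is a continuous injection into a normed space.
3. $\mathcal F$ is a family of maps between Euclidean spaces that approximates every continuous map uniformly on compact sets.

**Theorem 3.2** (Transfer Principle: Exact Form). *Assume Setting 3.1. For $\varepsilon>0$ and positive integers $m,s$, consider the following statements.*

- **(a)** *There are a set $D\subseteq\mathcal Y$ of at most $m$ points and a continuous map $K\to\mathcal P_1(D)$ with $\mathcal W_1$-error less than $\varepsilon$ and at most $s$ atoms at each input.*
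- **(b)** *There are an open cover $U_1,\dots,U_m$ of $K$ of multiplicity at most $s$ and points $y_j\in\mathcal Y$ with $f(U_j)\subseteq B(y_j,\varepsilon)$.*
- **(c)** *There are a bounded linear map $T:F\to\mathbb R^d$, a map $\hat f\in\mathcal F$ and points $y_1,\dots,y_m$ such that (1.1), with $E=T\circ\varphi$ and $\mu_j=\delta_{y_j}$, has $\mathcal W_\infty$-error less than $\varepsilon$ and at most $s$ atoms at each input.*

*Then (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c). All three are equivalent if the members of $\mathcal F$ are continuous. They hold whenever*

$$m\ge\mathsf N(f(K),\varepsilon)\quad\text{and}\quad s\ge\min\{m,\ 1+\dim K,\ 1+\dim f(K)\}.$$

*Statement (a) fails for smaller $m$. If $f$ is injective and $s\le\dim K$, it fails for every $m$ once $\varepsilon$ is small enough.*

**Derandomization.** A bound on the $\mathcal W_\infty$-error holds for every sample from $\hat T(x)$. In particular, the first atom of largest weight is a deterministic, possibly discontinuous, approximation of $f$ on all of $K$. This needs none of the barycenters, partitions or exceptional sets of [1, Theorems 3.7 and 3.11]. If $\mathcal Y$ has a 1-Lipschitz barycenter map, composing it with a continuous $\hat T$ gives a continuous approximation with the same error bound. These remarks also apply to the approximators below.

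### 3.2 Quantitative Approximation: Arbitrary Compact Sources

**Setting 3.3** (Quantitative Setting). Let $Z\subseteq\mathcal Y$ be non-empty and compact, let $\omega$ be a modulus, and let $r>0$ and $\varepsilon=\omega(r)$. Put

$$N=\mathsf N(K,r),\qquad M=\max\{2,\mathsf N(Z,\varepsilon)\},$$

$$\Lambda=\max\Big\{2,\ \sup_{y\in Z}\mathsf N\big(Z\cap B(y,A\varepsilon),\varepsilon\big)\Big\}.$$

Let $\kappa$ be the number of classes of the equivalence relation on $K$ generated by $d_{\mathcal X}(x,x')<2r$.

We always have $\Lambda\le M$ and $\kappa\le N$. If $K$ is connected, then $\kappa=1$. If $Z$ is doubling, then $\Lambda$ is bounded independently of $\varepsilon$.

**Theorem 3.4** (Transfer Principle: Quantitative Form). *Assume Setting 3.3. There are a distance encoder $E$ with at most $CN^{1/8}\log(NM)$ coordinates and points $y_1,\dots,y_m\in Z$, with $m\le M$, such that the following holds. For every $f\in\mathcal H_\omega(K,Z)$ there is a ReLU network $\hat f$ of size at most*

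$$C\Big(\sqrt{N\log\Lambda+\kappa\log M}+M\Big) \tag{3.1}$$

*for which (1.1), with $\mu_j=\delta_{y_j}$, satisfies*

$$\sup_{x\in K}\mathcal W_\infty\big(\hat T(x),\delta_{f(x)}\big)<A\varepsilon.$$

*Moreover, $\hat T(x)$ has at most $1+\dim K$ atoms for every $x\in K$.*

Result 2 is the case $Z=f(K)$.

### 3.3 Optimality

Let $\mathcal Y$ be compact and write $\mathcal H=\mathcal H_\omega(K,\mathcal Y)$. Define $\mathsf S(\varepsilon)$ as the least $W$ with the following property. There are a map $E:K\to\mathbb R^d$ and measures $\mu_1,\dots,\mu_m\in\mathcal P_1(\mathcal Y)$ such that, for every $f\in\mathcal H$, some network of size at most $W$ gives $\mathcal W_1$-error less than $\varepsilon$ in (1.1). No regularity is required of $E$.

For $\delta>0$, let $\lambda(\delta)$ be the largest size of a $\delta$-separated subset of a ball of radius $3\delta$ in $\mathcal Y$. Put

$$\Psi(\delta)=\sqrt{\mathsf N\big(K,\omega^{-1}(6\delta)\big)\log\lambda(\delta)}+\mathsf N(\mathcal Y,\delta),$$

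$$\Phi(\delta)=\sqrt{\log\mathsf N(\mathcal H,\delta)}+\mathsf N(\mathcal Y,\delta).$$

**Theorem 3.5** (The Optimal Network Size). *Let $\mathcal Y$ be a compact geodesic space.*

1. *For every compact $K$ and every $\delta>0$, we have $\mathsf S(\delta/4)\ge c\,\Psi(\delta)$.*
2. *If $K$ is connected, then also $\mathsf S(6A\delta)\le C\,\Psi(\delta)$, and for every $\varepsilon>0$,*

$$c\,\Phi(192\,\varepsilon)\le\mathsf S(\varepsilon)\le C\,\Phi\Big(\frac{\varepsilon}{12A}\Big).$$

In case 2, therefore, only constants can be gained by using other features, using general measures $\mu_j$, or relaxing $\mathcal W_\infty$ to $\mathcal W_1$. Lemma 5.6 also gives a lower bound when the $\mu_j$ may depend on $f$.

### 3.4 Quantitative Approximation: Prescribed Feature Maps

In the quantitative results of [1], the feature map and the finite-rank operator are given. The next setting covers this case.

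**Setting 3.6** (Prescribed Features). Let $c_0\ge1$, $p>0$ and $0<r\le1$.

1. $\varphi:K\to F$ maps into a normed space, and $\mathsf N(\varphi(K),t)\le c_0t^{-p}$ for all $0<t\le1$.
2. $T$ is a linear operator on $F$ of rank $d\ge1$ and norm at most $c_0$, with $\|T\varphi(x)-\varphi(x)\|\le r$ on $K$.
3. $Z\subseteq\mathcal Y$ is compact, and $f:K\to Z$ satisfies $d_{\mathcal Y}(f(x),f(x'))\le\sigma(\|\varphi(x)-\varphi(x')\|)$. Here $\sigma$ is an increasing homeomorphism of $[0,\infty)$ with $\sigma(2t)\le4\sigma(t)$, for example a modulus.

Put $\varepsilon=\sigma(r)$ and $M=\max\{2,\mathsf N(Z,\varepsilon)\}$.

**Theorem 3.7** (Transfer Principle: Prescribed Features). *Assume Setting 3.6, with $Z$ doubling. Let $E=T\circ\varphi$, written in an Auerbach basis of $T(F)$. There is an approximator (1.1) with $\mathcal W_\infty$-error less than $A\varepsilon$, at most $d+1$ atoms per input, and network size at most*

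$$C'\big(d^{\,p+3}r^{-p/2}+M\big).$$

*The constant $C'$ depends only on $p$, $c_0$, $\operatorname{diam}\varphi(K)$, $\sigma(1)$ and $Z$. If $Z$ is not doubling, the same holds with the first term multiplied by $\sqrt{\log M}$.*

The estimates of [1, Table 3] apply a Euclidean approximator on $\mathbb R^d$ as a black box. With the standard ReLU rates, their exponent grows with $d$. In Theorem 3.7 the exponent is independent of $d$, and $d$ enters only polynomially.

## 4 Applications

### 4.1 Finite-Dimensional Geometries

**Corollary 4.1.** *Let $K$ be connected or doubling, and let $\mathcal Y$ be compact, doubling and geodesic. Suppose that $\mathsf N(K,t)\asymp t^{-p}$ and $\mathsf N(\mathcal Y,t)\asymp t^{-q}$ as $t\to0$, with $p,q>0$. For $\omega(t)=t^\alpha$, where $0<\alpha\le1$,*

$$\mathsf S(\varepsilon)\asymp\varepsilon^{-p/(2\alpha)}+\varepsilon^{-q}\qquad(\varepsilon\to0).$$

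*Proof.* For small $\delta$, the number $\lambda(\delta)$ is at least 2 and is bounded. Theorem 3.5 gives the lower bound, and the upper bound for connected $K$. If $K$ is doubling, Assouad's theorem [25, Chapter 12] gives $\varphi:K\to\mathbb R^d$ with $\|\varphi(x)-\varphi(x')\|\asymp d_{\mathcal X}(x,x')^{1/2}$. Apply Theorem 3.7 with $T$ the identity, exponent $2p$, and $\sigma(t)$ a multiple of $t^{2\alpha}$. The atoms chosen in its proof do not depend on $f$. ∎

This settles the rate for Hölder maps between closed connected Riemannian manifolds of dimensions $p$ and $q$. By Theorem 3.7, any bi-Lipschitz Euclidean embedding of the source attains it.

### 4.2 Rough Differential Equations

Let $K$ be a closed ball in a free Carnot group of step $k\ge2$ and homogeneous dimension $Q$. The flows considered in [1, §4.2.2] are $1/k$-Hölder on $K$ for the Carnot–Carathéodory metric. As noted there, the barycentric theory does not apply with this metric on the target.

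The group is doubling, and bounded sets in it have covering numbers $O(t^{-Q})$. Theorem 3.4 therefore gives accuracy $\varepsilon$ in the Carnot–Carathéodory metric with size $O(\varepsilon^{-kQ/2})$.

### 4.3 Infinite-Dimensional Geometries

Suppose that $\log\mathsf N(K,t)\asymp t^{-p}$. This holds, with $p=n/s$, for the unit ball of $H^s((0,1)^n)$ in $L^2$. Such sets are not doubling.

Since $\mathsf N(f(K),\omega(r))\le\mathsf N(K,r/2)$, Theorem 3.4 approximates any $\alpha$-Hölder map from $K$ into any metric space with size $\exp(O(\varepsilon^{-p/\alpha}))$. By Theorem 3.5, the exponent $p/\alpha$ is optimal for every encoder, already for $\mathcal Y=[0,1]$.

## 5 Proof of Main Results

### 5.1 Technical Lemmata

The first lemma is a standard form of bit extraction [4, 15, 16].

**Lemma 5.1** (Look-Up). *Let $M\ge2$. Any map $a$ from $n$ consecutive integers to $\{0,\dots,M\}$ is computed by a network of size at most $C(\sqrt{n\log M}+\log M)$.*

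*Proof.* Take the domain to be $\{0,\dots,n-1\}$. Put $b=\lceil\log(M+1)\rceil$, $q=\lceil\sqrt{n/b}\rceil$ and $p=\lceil n/q\rceil$, and extend $a$ by zeros. For integers $i,k$,

$$\mathbf 1[i\ge k]=(i-k+1)_+-(i-k)_+.$$

Both $u=\lfloor i/q\rfloor$ and $X=\sum_{v=0}^{q-1}a(uq+v)2^{bv}$ are affine combinations of the indicators $\mathbf 1[i\ge kq]$, $1\le k<p$. They therefore cost $O(p)$.

For $l=qb-1,\dots,0$, compute the digit $\xi=\mathbf 1[X\ge2^l]$ and replace $X$ by $X-2^l\xi$. This recovers all the numbers $a(uq+v)$ at cost $O(qb)$. Finally,

$$a(i)=\sum_{v=0}^{q-1}\big(a(uq+v)-2^b|i-uq-v|\big)_+.$$

The total size is $O(p+qb)=O(\sqrt{nb}+b)$. ∎

The next lemma stores values at scattered keys without storing the keys. It implements a multi-level hashing scheme of the kind used in [20].

**Lemma 5.2** (Retrieval). *Let $S\subseteq\{0,1\}^q$ have at most $n$ elements, and let $\Lambda\ge2$. Any map $S\to[\Lambda]$ is computed on $S$ by a network of size at most*

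$$C\big(\sqrt{n\log\Lambda}+(q+\log\Lambda)\log^2(2n)\big).$$

*Proof.* Put $S_0=S$. Given $S_i\ne\emptyset$, choose $g$ with $2|S_i|\le2^g<4|S_i|$. Under a uniformly random linear map $\mathbb F_2^q\to\mathbb F_2^g$, a given key collides with another key of $S_i$ with probability less than $1/2$. So some linear map $h_i$ isolates at least half of $S_i$.

Form a table with $2^g$ entries. Put the value of each isolated key at its image under $h_i$, and put 0 elsewhere. Let $S_{i+1}$ consist of the keys that were not isolated. Then $|S_i|\le2^{-i}n$, so there are at most $\log(2n)$ stages.

Addition of bits modulo 2 is $|u-v|$, so $h_i$ costs $O(qg)$. Lemma 5.1 computes the table entry $b_i$ at the hashed position. The value of a key is its first non-zero entry. It equals $o_0$, where $o_i=b_i+(o_{i+1}-\Lambda b_i)_+$ and $o_i=0$ after the last stage. Summing the costs proves the claim. ∎

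In a finite graph $G$, let $d_G$ be the path distance, which is infinite between components. Let $B_G[v,t]$ denote the closed ball. The following is a local version of region growing [18, 19].

**Lemma 5.3** (Coloured Clusters). *Let $S$ be a set of vertices with $|B_G[v,R]|\le b$ for all $v\in S$. There are a map $z:S\to S$ and a colouring $\operatorname{col}$ of $S$ with at most $8b^{1/8}$ colours such that:*

1. *$d_G(v,z(v))\le R/3$ and $\operatorname{col}(z(v))=\operatorname{col}(v)$;*
2. *adjacent vertices of the same colour have the same image under $z$.*

*Proof.* Since $R=6^8$, each $v\in S$ can be given a type $i\in\{0,\dots,7\}$ with

$$|B_G[v,6^{i+1}]|\le b^{1/8}|B_G[v,6^i]|.$$

Among the vertices of type $i$, choose a maximal set of *centres* with mutual distances greater than $2\cdot6^i$. Let $z(v)$ be a nearest centre of the type of $v$. Then $d_G(v,z(v))\le2\cdot6^i\le R/3$.

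Say that two centres of type $i$ conflict if their distance is at most $5\cdot6^i$. Order these centres by decreasing $|B_G[\cdot,6^i]|$. Consider a centre $v$ together with the earlier centres that conflict with it. Their balls of radius $6^i$ are disjoint, lie in $B_G[v,6^{i+1}]$, and are at least as large as $B_G[v,6^i]$. So there are at most $b^{1/8}$ such centres, including $v$.

Greedy colouring therefore separates conflicting centres with at most $b^{1/8}$ colours. Use disjoint palettes for the eight types, and give each vertex the colour of its centre. Adjacent vertices of the same colour have centres within distance $4\cdot6^i+1\le5\cdot6^i$, so these centres coincide. ∎

We now turn several candidate answers into a measure. The point is that the term $M$ in the cost is not multiplied by the number of candidates.

**Lemma 5.4** (Read-Out). *Let $y_1,\dots,y_m\in\mathcal Y$, $M\ge\max\{m,2\}$, $\eta>0$ and $s\ge1$. There is a network $\mathbb R^{2s}\to\mathbb R^m$ of size at most $C(sM^{2/3}+M)$ with the following property.*

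*Let the input $(w_\chi,a_\chi)_{\chi\le s}$ satisfy $w_\chi\in[0,1]$ and $\max_\chi w_\chi=1$. Call the channel $\chi$ active if $w_\chi>0$. Suppose that, for some $y\in\mathcal Y$, every active channel has $a_\chi\in[m]$ and $d_{\mathcal Y}(y_{a_\chi},y)\le\eta$. Let $u$ be the output. Then $\sum_j[P_{\Delta_m}(u)]_j\delta_{y_j}$ has no more atoms than there are active channels, and each atom lies within $(1+2R/3)\eta$ of $y$.*

On inactive channels, $a_\chi$ may be any real number.

*Proof.* Join distinct $j,j'\in[m]$ when $d_{\mathcal Y}(y_j,y_{j'})\le2\eta$. Apply Lemma 5.3 with $S=[m]$ and $b=M$, using integers as colours. By Lemma 5.1, at cost $CM^{2/3}$ per channel we compute numbers $z_\chi$ and $e_\chi$ that equal $z(a_\chi)$ and $\operatorname{col}(a_\chi)$ on active channels.

The indices $a_\chi$ of any two active channels are equal or adjacent. So active channels with the same $e_\chi$ have the same $z_\chi$. For each colour $e$, put

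$$w_{\chi e}=(w_\chi-|e_\chi-e|)_+,\qquad H_e=\max_\chi w_{\chi e},\qquad J_e=\max_\chi\min\{z_\chi,\,2m\,w_{\chi e}\}.$$

Output

$$u_j=2H_{\operatorname{col}(j)}-1-|J_{\operatorname{col}(j)}-j|.$$

These operations cost $O(sM^{1/8}+M)$.

We have $w_{\chi e}=w_\chi$ if $\chi$ is active with colour $e$, and $w_{\chi e}=0$ otherwise. Hence, if $H_e>1/2$, then $J_e$ is the common value of $z_\chi$ over the active channels of colour $e$.

If $u_j>0$, then $H_{\operatorname{col}(j)}>1/2$ and $|J_{\operatorname{col}(j)}-j|<1$, so $j=z_\chi$ for an active $\chi$. If $w_\chi=1$, then $u_{z_\chi}=1$. By (2.1), every atom is therefore $y_{z_\chi}$ for an active $\chi$. Its distance from $y$ is at most $(R/3)\cdot2\eta+\eta$. ∎

An *$L$-chain* in $G$ is a sequence of $L$ vertices, with repetitions allowed, in which consecutive terms are at distance at most $6R$.

**Lemma 5.5** (Decomposition into Banks). *Let $G$ have $N$ vertices and at most $\kappa$ components, and let $L\ge1$ be an integer. One can partition the vertices into at most $CN^{1/8}$ sets, called banks, and assign an $L$-chain $\gamma(v)$ to each vertex, so that:*

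1. *each $v$ is within distance $3R$ of a term of $\gamma(v)$;*
2. *adjacent vertices in the same bank have the same chain;*
3. *if $n_\beta$ is the number of distinct chains used in the bank $\beta$, then*

$$\sum_\beta\sqrt{n_\beta}\le C\sqrt{N/L}+\sqrt\kappa.$$

*Proof.* **Step 1 – Sorting the Vertices by Density.** For $j\ge0$, let

$$V_j=\{v:|B_G[v,R]|\ge2^j\}.$$

These sets decrease, $V_0$ contains every vertex, and $V_j$ is empty when $2^j>N$. A *$j$-piece* is a class of the equivalence relation on $V_j$ generated by $d_G\le2R$. The 0-pieces are the components of $G$. Each $(j+1)$-piece lies in a unique $j$-piece, its parent.

In each piece $Q$, choose a maximal set $S_Q$ with mutual distances greater than $2R$. Distinct $j$-pieces are also more than $2R$ apart. So the balls of radius $R$ about all the points chosen at level $j$ are disjoint, and

$$\sum_{Q\text{ a }j\text{-piece}}|S_Q|\le2^{-j}N. \tag{5.1}$$

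Every vertex of $Q$ is within $2R$ of $S_Q$. Hence joining points of $S_Q$ at distance at most $6R$ gives a connected graph. Walking around a spanning tree gives a closed sequence $\pi_Q$ of $2|S_Q|-1$ terms that visits all of $S_Q$ with steps at most $6R$.

Put $\ell=\lceil L/2\rceil$. Call $Q$ *short* if $\pi_Q$ has at most $\ell$ terms, and *long* otherwise.

**Step 2 – Cutting Long Pieces into Windows.** Let $Q$ be a long $j$-piece. For each child $Q'$, choose a term $v$ of $\pi_Q$ within $2R$ of the first term of $\pi_{Q'}$. Replace it by the detour $v,\pi_{Q'},v$. Detours at the same term are made one after another.

The resulting sequence $\Pi_Q$ has steps at most $6R$ and contains every $\pi_{Q'}$ as a consecutive block. By (5.1) at levels $j$ and $j+1$, the total length of these sequences at level $j$ is at most $3\cdot2^{-j}N$.

The *windows* of $\Pi_Q$ are its blocks of $2\ell-1\le L$ terms that start at positions $1,\ell+1,2\ell+1,\dots$, truncated at the end of the sequence. Every block of at most $\ell$ terms lies in a window. Since $Q$ is long, it has $\lceil|\Pi_Q|/\ell\rceil\le2|\Pi_Q|/\ell$ windows. So the number $m_j$ of windows at level $j$ satisfies

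$$m_j\le12\cdot2^{-j}N/L. \tag{5.2}$$

A sequence with fewer than $L$ terms is made into an $L$-chain by repeating its last term.

**Step 3 – Assigning Banks and Chains.** Apply Lemma 5.3 to each set $V_j\setminus V_{j+1}$, with $b=2^{j+1}$. Let $v\in V_j\setminus V_{j+1}$, and let $Q_0\supseteq\dots\supseteq Q_j$ be the pieces containing $v$.

*Suppose some $Q_i$ is short.* Take the least such $i$, and put $v$ in the bank $(i,*)$. If $i=0$, let $\gamma(v)=\pi_{Q_0}$. Otherwise $Q_{i-1}$ is long, and we let $\gamma(v)$ be the first window of $\Pi_{Q_{i-1}}$ that contains the block $\pi_{Q_i}$. Property 1 holds because $v$ is within $2R$ of $S_{Q_i}$. Adjacent vertices in this bank lie in the same $i$-piece, which gives property 2.

*Suppose all the $Q_i$ are long.* Put $v$ in the bank $(j,\operatorname{col}(v))$. The vertex $z(v)\in V_j$ is within $R/3$ of $v$, so it lies in $Q_j$. Let $\gamma(v)$ be the first window of $\Pi_{Q_j}$ with a term within $2R$ of $z(v)$. Property 1 follows. The chain depends only on $z(v)$, so Lemma 5.3 gives property 2.

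**Step 4 – Counting.** The number of banks is at most

$$\sum_{j:\,2^j\le N}\big(1+8\cdot2^{(j+1)/8}\big)\le CN^{1/8}.$$

The bank $(0,*)$ uses at most $\kappa$ chains. The bank $(j+1,*)$ and each bank $(j,e)$ use at most $m_j$ chains. By (5.2),

$$\sum_\beta\sqrt{n_\beta}\le\sqrt\kappa+\sum_{j\ge0}\big(1+8\cdot2^{(j+1)/8}\big)\sqrt{12\cdot2^{-j}N/L}\le\sqrt\kappa+C\sqrt{N/L}.\qquad∎$$

For lower bounds we use Warren's theorem in the form given in [21]: a family of $P\ge k$ real polynomials of degree at most $g$ in $k$ variables takes at most $(8egP/k)^k$ sign vectors in $\{-1,0,1\}^P$.

**Lemma 5.6** (Counting Randomized Approximators). *Fix a map $E:K\to\mathbb R^d$, points $x_1,\dots,x_n\in K$, and $4\varepsilon$-separated points $z_1,\dots,z_\lambda\in\mathcal Y$, with $\lambda\ge2$. Suppose that for every $a\in[\lambda]^n$ some approximator (1.1), with encoder $E$ and network size at most $W$, satisfies*

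$$\mathcal W_1(\hat T(x_i),\delta_{z_{a_i}})<\varepsilon\qquad(i\le n).$$

*The measures $\mu_j$ may depend on $a$. Then $W\ge c\min\{n,\sqrt{n\log\lambda}\}$.*

*Proof.* We have $m\le W$. For each $j$, at most one $l$ satisfies $\mathcal W_1(\mu_j,\delta_{z_l})<2\varepsilon$. Call it $\pi(j)$, and put $\pi(j)=1$ if there is none.

The distance $\mathcal W_1(\nu,\delta_z)$ is affine in $\nu$. By Markov's inequality, the indices in $\pi^{-1}(a_i)$ carry weight greater than $1/2$ at $x_i$. So $a$ is determined by $\pi$ together with the list of pairs $(i,J)$ for which $J\subseteq[m]$ carries weight greater than $1/2$ at $x_i$.

There are at most $2^{CW^2}$ architectures. Fix one. It has at most $W$ real parameters, and there are at most $\lambda^W$ choices of $\pi$.

For each $i$ and each on/off pattern of the ReLU nodes, the pre-activations and outputs $u_j$ at $E(x_i)$ are polynomials of degree at most $W$ in the parameters. For $\emptyset\ne I\subseteq[m]$, put $\tau_I=(\sum_{j\in I}u_j-1)/|I|$. Collect all the pre-activations, together with the polynomials

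$$u_j-\tau_I\qquad\text{and}\qquad\sum_{j\in J\cap I}(u_j-\tau_I)-\tfrac12,$$

over all $i$, all patterns, and all $j,I,J$. This gives at most $n2^{CW}$ polynomials.

Their signs determine the true pattern at each $E(x_i)$, node by node. They then determine the support $I$ of the projection, which is characterized by $I=\{j:u_j>\tau_I\}$. Finally they determine the list above. Warren's theorem gives

$$\lambda^n\le2^{CW^2}(n\lambda)^W.$$

If $W>n/2$, we are done. Otherwise

$$\tfrac12n\log\lambda\le CW^2+W\log n\le CW^2+2W\sqrt{n\log\lambda},$$

and hence $W\ge c\sqrt{n\log\lambda}$. ∎

### 5.2 Proof of Theorem 3.2

**(a) ⇒ (b).** Write the map as $\sum_jp_j(x)\delta_{y_j}$ with distinct $y_j$. The weights $p_j$ are continuous. The open sets

$$U_j=\{p_j>0\}\cap f^{-1}(B(y_j,\varepsilon))$$

have multiplicity at most $s$. They cover $K$ because $\sum_jp_j(x)\,d_{\mathcal Y}(y_j,f(x))<\varepsilon$. Add empty sets if there are fewer than $m$.

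**(b) ⇒ (a) and (c).** Take a continuous partition of unity $(\psi_j)$ with compact supports contained in the sets $U_j$. The maximum of $d_{\mathcal Y}(y_j,f(\cdot))$ on the support of $\psi_j$ is less than $\varepsilon$. So $\sum_j\psi_j\delta_{y_j}$ satisfies (a).

Put $g_j=3m\psi_j-1$. The functions $\ell\circ\varphi$, for $\ell\in F^*$, separate the points of $K$. By the Stone–Weierstrass theorem, there are $T=(\ell_1,\dots,\ell_d)$ and a polynomial map $h$ with $\|h\circ T\circ\varphi-g\|_\infty<1/2$ on $K$. Choose $\hat f\in\mathcal F$ within $1/2$ of $h$ on $T\varphi(K)$.

Since $\max_jg_j(x)\ge2$, the vector $u=\hat f(T\varphi(x))$ has $\max_ju_j\ge1$. Also $u_j\le0$ whenever $\psi_j(x)=0$. Now (2.1) gives (c).

If finite-rank operators $T_k$ converge to the identity uniformly on $\varphi(K)$, we may replace each $\ell_i$ by $\ell_i\circ T_k$ for large $k$. So the particular encoders of [1] may also be used.

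**The remaining claims.** If $\hat f$ is continuous, (c) implies (a) directly. To obtain (b), cover $f(K)$ by $\mathsf N(f(K),\varepsilon)$ balls and pull the cover back to $K$. Apply (D1) either before or after pulling back.

Conversely, (b) covers $f(K)$ by $m$ balls of radius $\varepsilon$. If $f$ is injective, then $f^{-1}$ is uniformly continuous on $f(K)$, so the mesh of the covers in (b) tends to zero with $\varepsilon$. The last claim follows from (D2). ∎

### 5.3 Proof of Theorem 3.4

**Step 1 – Discretizing the Source and Target.** Cover $K$ by $N$ balls $B(v,r)$, $v\in V$. By compactness, we may move the centres into $\mathcal X_0$. Choose $x_v\in K\cap B(v,r)$.

Let $G$ join distinct $v,v'\in V$ when $d_{\mathcal X}(v,v')<4r$. Points of $K$ at distance less than $2r$ lie in balls with equal or adjacent centres. So $G$ has at most $\kappa$ components.

Let $y_1,\dots,y_m$ be a maximal $2\varepsilon$-separated subset of $Z$, so that $m\le M$. Given $f$, choose labels $a(v)\in[m]$ with $d_{\mathcal Y}(y_{a(v)},f(x_v))<2\varepsilon$. Subadditivity of $\omega$ gives

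$$d_{\mathcal Y}(y_{a(v)},y_{a(v')})<\big(6d_G(v,v')+4\big)\varepsilon, \tag{5.3}$$

$$d_{\mathcal Y}(f(x),y_{a(v')})<\big(6d_G(v,v')+4\big)\varepsilon\qquad\text{for }x\in K\cap B(v,r). \tag{5.4}$$

Put $L=1+\lfloor\log M/(4\log\Lambda)\rfloor$. A *word* is a sequence $(j_1,\dots,j_L)\in[m]^L$ with $d_{\mathcal Y}(y_{j_o},y_{j_{o+1}})<A\varepsilon$ for all $o<L$. Each letter has at most $\Lambda$ possible successors, so there are at most

$$M\Lambda^{L-1}\le M^{5/4}$$

words. Number them consecutively. By (5.3), the labels along any $L$-chain form a word.

Apply Lemma 5.5. Number the chains in each bank $\beta$ from $0$ to $n_\beta-1$, and let $t(v)$ be the number of $\gamma(v)$. Let $o(v)\in[L]$ be the position of a term of $\gamma(v)$ within $3R$ of $v$.

A *channel* is a pair $\chi=(\beta,o)$ with $o\in[L]$. There are $s\le CN^{1/8}\log M$ channels. The open sets

$$U_\chi=K\cap\bigcup\{B(v,r):v\in\beta,\ o(v)=o\}$$

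cover $K$.

**Step 2 – Building the Encoder.** Let $X_{\beta,i}$ be the set of $v\in\beta$ for which the $i$-th binary digit of $t(v)$ is 1. Omitting empty sets, put

$$t_\beta(x)=\sum_i2^i\operatorname{clip}\big(2-d_{\mathcal X}(x,X_{\beta,i})/r\big).$$

We claim that

$$t_\beta(x)=t(v)\qquad\text{whenever }v\in\beta\text{ and }x\in B(v,r). \tag{5.5}$$

If $v\in X_{\beta,i}$, the $i$-th clipped term is 1. Otherwise every $v'\in X_{\beta,i}$ has a different chain from $v$, and so is not adjacent to $v$. Then $d_{\mathcal X}(x,v')>3r$, and the term is 0. This proves (5.5).

By (D1), shrink $(U_\chi)$ to an open cover $(U'_\chi)$ of multiplicity at most $1+\dim K$. Choose compact sets $K_\chi\subseteq U'_\chi$ that still cover $K$, and discard the channels with $K_\chi=\emptyset$.

Choose $\theta>0$ so that every point of $K$ within $3\theta$ of $K_\chi$ lies in $U'_\chi$. Choose finite sets $X_\chi\subseteq\mathcal X_0$ at Hausdorff distance less than $\theta$ from $K_\chi$. Put

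$$w_\chi(x)=\operatorname{clip}\big(2-d_{\mathcal X}(x,X_\chi)/\theta\big).$$

For $x\in K$ we have $\max_\chi w_\chi(x)=1$, and $w_\chi(x)>0$ implies $x\in U'_\chi$.

Let $E$ list the distances to all the sets $X_{\beta,i}$ and $X_\chi$. It has $d\le CN^{1/8}\log(NM)$ coordinates and does not depend on $f$. A network of size $O(d)$ computes all the $t_\beta$ and $w_\chi$ from $E$.

**Step 3 – Building the Network.** For each bank, use Lemma 5.1 to send $t_\beta(x)$ to the number of the word of labels along that chain. For each channel $\chi=(\beta,o)$, use Lemma 5.1 again to send this number to the $o$-th letter of the word. Call the result $a_\chi(x)$.

Suppose that $x\in K$ and $w_\chi(x)>0$. Then $x\in B(v,r)$ for some $v\in\beta$ with $o(v)=o$. By (5.5), $a_\chi(x)$ is the label of a vertex within $3R$ of $v$. By (5.4),

$$d_{\mathcal Y}\big(f(x),y_{a_\chi(x)}\big)\le(18R+4)\varepsilon\le20R\varepsilon.$$

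Feed the pairs $(w_\chi,a_\chi)$ into Lemma 5.4 with $\eta=20R\varepsilon$. The resulting measure has at most $1+\dim K$ atoms. They lie within $(1+2R/3)\,20R\varepsilon<A\varepsilon$ of $f(x)$.

**Step 4 – Estimating the Size.** We have $(\log M)/L\le4\log\Lambda$. By Lemma 5.5, the first look-ups cost at most

$$C\sum_\beta\big(\sqrt{n_\beta\log M}+\log M\big)\le C\big(\sqrt{N\log\Lambda}+\sqrt{\kappa\log M}+N^{1/8}\log M\big).$$

Each second look-up costs at most $C\sqrt{M^{5/4}\log M}\le CM^{2/3}$. Together with the read-out, the second look-ups therefore cost at most

$$C(sM^{2/3}+M)\le C(N^{1/8}M^{3/4}+M).$$

Young's inequality gives $N^{1/8}M^{3/4}\le\sqrt N+M$. It follows that $N^{1/8}\log(NM)\le C(\sqrt N+M)$ as well. Adding the contributions gives (3.1). ∎

### 5.4 Proof of Theorem 3.5

Fix $\delta>0$. Put $r=\omega^{-1}(6\delta)$, $n=\mathsf N(K,r)$ and $\lambda=\lambda(\delta)$. We prove

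$$\Psi(\delta)\le C\,\mathsf S(\delta/4),\qquad\Psi(\delta)\le\Phi(\delta/2) \tag{5.6}$$

for all $K$, and

$$\mathsf S(6A\delta)\le C\,\Psi(\delta),\qquad\Phi(48\delta)\le C\,\Psi(\delta) \tag{5.7}$$

for connected $K$. Together these imply the theorem.

If $\lambda=1$, then $\operatorname{diam}\mathcal Y<\delta$, because $\mathcal Y$ is compact and geodesic. All four inequalities are then immediate. So assume $\lambda\ge2$.

**Step 1 – A Large Family of Maps.** Let $\rho=\omega\circ d_{\mathcal X}$, which is a metric. Choose $x_1,\dots,x_n\in K$ with mutual $\rho$-distances at least $6\delta$. Choose $\delta$-separated points $z_1,\dots,z_\lambda$ in a ball $B(y_0,3\delta)$, and 1-Lipschitz paths $g_l:[0,3\delta]\to\mathcal Y$ from $y_0$ to $z_l$. For $a\in[\lambda]^n$, define

$$f_a(x)=\begin{cases}g_{a_i}\big(3\delta-\rho(x,x_i)\big)&\text{if }\rho(x,x_i)<3\delta,\\ y_0&\text{if there is no such }i.\end{cases}$$

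The balls involved are disjoint, and $f_a$ is 1-Lipschitz for $\rho$ on each of them. If $x$ and $x'$ lie in the balls about $x_i\ne x_j$, then

$$d_{\mathcal Y}(f_a(x),f_a(x'))\le6\delta-\rho(x,x_i)-\rho(x',x_j)\le\rho(x,x').$$

If $x$ lies in the ball about $x_i$ and $x'$ lies in none, the distance is at most $3\delta-\rho(x,x_i)\le\rho(x,x')$. So $f_a\in\mathcal H$, and $f_a(x_i)=z_{a_i}$.

**Step 2 – Proof of (5.6).** The maps $f_a$ are $\delta$-separated, so $\mathsf N(\mathcal H,\delta/2)\ge\lambda^n$. This gives the second inequality.

Let $W=\mathsf S(\delta/4)$. Constant maps belong to $\mathcal H$, so each $y\in\mathcal Y$ has some $\mu_j$ with $\mathcal W_1(\mu_j,\delta_y)<\delta/4$. Points at distance at least $\delta$ need different $\mu_j$. Hence

$$W\ge m\ge\max\{\mathsf N(\mathcal Y,\delta),\lambda\}.$$

By Lemma 5.6, either $W\ge c\sqrt{n\log\lambda}$ or $W\ge cn$. In the second case $W^2\ge cn\lambda\ge cn\log\lambda$. The first inequality follows.

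**Step 3 – Proof of (5.7).** We claim that $\mathsf N(B(y,k\delta),\delta)\le\lambda^k$ for every $y\in\mathcal Y$ and every positive integer $k$. Take a maximal $\delta$-separated set $D\subseteq\mathcal Y$ containing $y$. Divide a geodesic from $y$ to a point of the ball into $k$ equal steps, and move each division point, including the endpoints, to a nearest point of $D$. This gives a sequence in $D$ that starts at $y$ and has steps less than $3\delta$. There are at most $\lambda^k$ such sequences, which proves the claim.

Use Setting 3.3 with $Z=\mathcal Y$ and $\varepsilon=6\delta$. Then $N=n$, $\kappa=1$, $\Lambda\le\lambda^{6A}$ and $M\le2\mathsf N(\mathcal Y,\delta)$. Theorem 3.4 gives the first inequality.

For the second, consider the labellings $a:V\to[m]$ of Section 5.3. Choose labels along a spanning tree of the connected graph $G$. By (5.3), at most $M\Lambda^{n-1}$ labellings occur. By (5.4), two maps with the same labelling are at uniform distance less than $8\varepsilon=48\delta$. Therefore

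$$\log\mathsf N(\mathcal H,48\delta)\le\log M+6A\,n\log\lambda,$$

which completes the proof. ∎

### 5.5 Proof of Theorem 3.7

In this proof, $C'$ has the dependence stated in the theorem and may change from line to line. In an Auerbach basis, a vector $v\in T(F)$ with coordinates $u$ satisfies $\|u\|_\infty\le\|v\|\le d\|u\|_\infty$.

**Step 1 – Discretizing the Input.** We use shifted grids, as in the classical proofs of Kolmogorov's superposition theorem. Put $h=r/d$, $\tau=1/(4(d+1))$ and $k_0=\lceil\log(1/r)\rceil$. Choose a vector $e_0$ and an integer $q$, with $k_0\le q\le C'\log(2d/r)$, such that

$$u^{(i)}(x)=\frac{E(x)-e_0}{h}+\frac{i}{d+1}(1,\dots,1)\in[0,2^q)^d\qquad(x\in K,\ 0\le i\le d).$$

Define

$$w_i(x)=\operatorname{clip}\Big(\tau^{-1}\min_l\operatorname{dist}\big(u^{(i)}_l(x),\mathbb Z\big)-1\Big).$$

Each of the $d$ coordinates is at distance less than $2\tau$ from $\mathbb Z$ for at most one of the $d+1$ shifts. So $\max_iw_i(x)=1$. On $[0,2^q]$, the distance to $\mathbb Z$ is computed by the successive folds $t\mapsto\min\{t,2^j-t\}$, for $j=q,\dots,0$.

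If $w_i(x)>0$, every coordinate of $u^{(i)}(x)$ is more than $\tau$ from $\mathbb Z$. The binary digits of its integer part are then computed exactly by setting $\xi=\operatorname{clip}((t-2^j)/\tau)$ and replacing $t$ by $t-2^j\xi$, for $j=q-1,\dots,0$. These computations cost at most $C'd\log(2d/r)$ per shift.

**Step 2 – Counting Keys.** Fix $i$, and consider only points with $w_i(x)>0$. For $0\le k\le k_0$, the *level-$k$ key* of $x$ is $\lfloor2^{-k}u^{(i)}(x)\rfloor$. It is obtained by dropping digits. Let $n_k$ be the number of level-$k$ keys that occur.

If $\varphi(x)$ ranges over a ball of radius $t$, each coordinate of $u^{(i)}(x)$ varies by at most $2c_0t/h$. For $t=\tau h/c_0$, such a ball contributes at most one key at each level. For $t=2^kh/(2c_0)\le1$, it contributes at most $2^d$ level-$k$ keys. Thus

$$n_k\le C'(d^2/r)^p\min\{1,2^{d-kp}\},\qquad\sum_k\sqrt{n_k}\le C'd^{\,p+1}r^{-p/2}. \tag{5.8}$$

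**Step 3 – Decoding from Coarse to Fine.** Put $\varepsilon_k=\sigma(2^kr)$. Let $D_k$ be a maximal $2\varepsilon_k$-separated subset of $Z$, so that $|D_k|\le M$.

Points with the same level-$k$ key satisfy $\|\varphi(x)-\varphi(x')\|\le2^kr+2r\le2^{k+2}r$. Their images under $f$ are therefore within $16\varepsilon_k$ of each other. So each key can be given a label in $D_k$ that is within $18\varepsilon_k$ of $f(x)$ for every $x$ with that key.

A level-$k$ key determines the level-$(k+1)$ key, and their labels are within $90\varepsilon_k$ of each other. Since $Z$ is doubling, at most $C'$ points of $D_k$ lie that close to a given point of $D_{k+1}$. Number these points. The level-$k$ label is then specified by the coarser label and a symbol from an alphabet of size $C'$. At the top level, $|D_{k_0}|\le\mathsf N(Z,\sigma(1))\le C'$, so the label itself is such a symbol.

Lemma 5.2 retrieves each symbol from its key. Lemma 5.1 sends the coarser label and the symbol to the finer label at cost $C'M^{2/3}$. The level-0 label is within $18\varepsilon$ of $f(x)$. Lemma 5.4, with the points $D_0$, the $d+1$ shifts as channels and $\eta=18\varepsilon$, gives the stated error and number of atoms.

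By (5.8), the total size is at most

$$C'\Big(d^{\,p+2}r^{-p/2}+d^2\log^4(2d/r)+d\log(2/r)\,M^{2/3}+M\Big).$$

By Young's inequality, the third term is at most $d^3\log^3(2/r)+M$. This gives the stated bound.

If $Z$ is not doubling, retrieve the level-0 label directly by Lemma 5.2 with $\Lambda=M$. This multiplies the leading term by at most $\sqrt{\log M}$, and the remaining terms are absorbed as before. ∎
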